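# The Price of Calibrated Weights: An Exact Trade-off for Model Evaluation under Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a model under covariate shift requires importance weights, which are often taken from a calibrated source-versus-target classifier. AdaEval, for example, applies cross-validated Platt scaling, although its normality theorem leaves this step out. We ask whether weights can be both well calibrated and accurate for evaluation. In the worst case they cannot, however they are computed from the covariates.

With $d$ strata and $n$ labels, maximum likelihood weights have worst-case calibration error $\tau\asymp\sqrt{d/n}$ and estimate performance at rate $n^{-1/2}$. We prove that lowering the calibration error to $\varepsilon\tau$, for any fixed $\varepsilon<1$, raises the worst-case estimation error to at least $b(\varepsilon)\tau$, where
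$$b(\varepsilon)=\max_{0\le t\le\pi/2}\sin t\,(\cos t-\varepsilon).$$
A partial recalibration rule attains this curve for $n^{1/3}\ll d\ll n$. Thus any fixed percentage gain in calibration costs a factor of order $\sqrt d$ in accuracy. For general bounded features, we also derive the local limit law of Platt-scaled AdaEval. Its coverage tends to zero with the dimension, on problems where the unscaled interval is valid.

## 1 Introduction

Human labels are scarce, and they rarely come from the population on which a model will be used. AdaEval (Anonymous, 2027) addresses this by combining synthetic labels with weights learned by logistic regression. Its experiments pass the classifier through three-fold Platt scaling, while its normality theorem concerns the unscaled classifier.

The extra step looks harmless. The true weights are calibrated, and recalibration tends to bring estimated weights closer to them.

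However, the error in maximum likelihood weights is useful. If a stratum is oversampled by chance, its fitted weight falls by the amount that cancels the excess. Calibration treats this adjustment as noise and shrinks it. Since chance imbalance cannot be told apart from a weak real shift, part of the real correction is lost as well. We show that this loss is unavoidable and compute it.

**Problem setting.** We observe labeled data from $Q$ and unlabeled data from $P$, where $P(Y\mid X)=Q(Y\mid X)$ and $w=dP_X/dQ_X$ is unknown. A *label-free rule* is any map, possibly randomized, from the two covariate samples to a positive function $\hat w$. This includes every domain classifier followed by any calibration or clipping step.

**Contributions.**

1. **Failure of Platt scaling.** We find the limit law of cross-validated Platt scaling under local shifts. Its bias can be of order $\sqrt d$ standard errors (Theorem 1).
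2. **A lower bound for all rules.** Every label-free rule faces the trade-off $b(\varepsilon)$ (Theorem 2). For $\varepsilon<1$, intervals of the usual width have worst-case coverage tending to zero (Corollary 1).
3. **A matching method.** Partial recalibration attains the whole curve, including its constant (Theorem 3).

## 2 Related Work

**Evaluation with estimated weights.** AutoEval (Boyeau et al., 2025) builds on PPI++ (Angelopoulos et al., 2024). Anonymous (2027) and Zou et al. (2026) allow estimated weights. Hirano et al. (2003) showed that richly parameterized estimated weights can outperform the true ones. Our Proposition 1 is an elementary case of that phenomenon.

**Calibrated weights.** Existing guarantees mostly favor calibration. Deshpande & Kuleshov (2023) show that a fixed propensity model must be calibrated to be correct for every outcome, and that recalibration improves an error bound. Van der Laan et al. (2024a) obtain squared calibration error $O_p(n^{-2/3})$ by isotonic regression. Van der Laan et al. (2024b) derive root-$n$ inference from calibrated weights converging faster than $n^{-1/4}$, under a partial orthogonality condition. Klaassen et al. (2025) study the role of sample splitting.

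The closest negative finding is that of Yadlowsky (2022), who observes that Platt scaling shrinks high-dimensional logistic coefficients and biases the predictions. That concerns one procedure. We know of no earlier lower bound over all calibrated weighting rules, or of an exact trade-off.

**Shrinkage and bias.** The link between calibration slopes and shrinkage is due to Copas (1983) and van Houwelingen & le Cessie (1990). It is classical that posterior means are biased (Blackwell & Girshick, 1954) and that shrinkage can harm individual coordinates (Efron & Morris, 1972). Low (1995) and Derumigny & Schmidt-Hieber (2023) prove bias–variance lower bounds, and Bickel & Ritov (2003) study when an estimate can be plugged into many functionals. These ideas inform our argument. Our constraint is on calibration alone, and the weights may reuse the sample that they reweight.

## 3 Preliminaries

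**Setup.** There are $n$ labeled points. The rule also sees $m=kn$ unlabeled points, for a fixed integer $k\ge1$. Let $\phi$ be the metric of the evaluated model, $\hat E(X)$ the synthetic annotation, and $\bar E^u$ its average over $N$ further target points. With $Z=\phi-\lambda\hat E$, the AdaEval estimate of $\mu=\mathbb E_P\phi$ is
$$\hat\mu=\lambda\bar E^u+\hat R_Z,\qquad \hat R_Z=\frac{\sum_i\hat w(X_i)Z_i}{\sum_i\hat w(X_i)}.$$
The weights affect it only through $\operatorname{Err}(Z)=\hat R_Z-\mathbb E_PZ$.

The plug-in interval is $\hat\mu\pm z_{\alpha/2}\hat\sigma/\sqrt n$. Here
$$\hat\sigma^2=\frac1n\sum_i\tilde w_i^2(Z_i-\hat R_Z)^2+\lambda^2\frac nN\widehat{\operatorname{Var}}(\hat E^u),$$
and $\tilde w$ denotes the weights normalized to have sample mean one.

**Calibration error.** Holding the function $\hat w$ fixed, define
$$\bar w=\mathbb E_Q[w(X)\mid\hat w(X)],\qquad \operatorname{Cal}^2=\mathbb E_P(\hat w/\bar w-1)^2 .$$
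This is the two-sample form of the $\chi^2$ calibration error of van der Laan et al. (2024a). It vanishes exactly when the classifier $1/(1+k\hat w)$ is calibrated in the population. It differs from calibration in the survey sense, which means balancing sample moments.

**The stratified model.** Fix $\kappa>1$. In the model $\mathcal M_d$, the covariate takes values in $\{1,\dots,d\}$, and its target and source probabilities $p_x,q_x$ lie in $[1/(\kappa d),\kappa/d]$. An *instance* consists of such a pair and a law for $Z$ given $X$.

Logistic regression on stratum indicators is correctly specified here. Its weights are the frequency ratios $\hat p_x/\hat q_x$. Their noise level is
$$\tau^2=\sum_{x=1}^d\Big(\frac{w_x}{n}+\frac1m\Big)\asymp\frac dn .$$

## 4 Partial Recalibration

Given $\varepsilon\in[0,1]$, the rule starts from calibrated log-weights and moves a distance of at most about $\varepsilon\tau$ back toward the raw ones.

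### 4.1 Raw scores

Set $\delta=(n/d^3)^{1/8}$ and $\Lambda=1+2\log\kappa$. Let $L(a,a')$ be $\log(a/a')$ clipped to $[-\Lambda,\Lambda]$, with $L(0,0)=0$.

Reserve the last $\lceil\delta n\rceil$ source points and $\lceil\delta m\rceil$ target points for calibration. For training, take initial blocks of independent Poisson sizes with means $(1-2\delta)n$ and $(1-2\delta)m$. If this split is impossible, return $\hat w\equiv1$.

Let $\tilde q_x,\tilde p_x$ be the training counts divided by these two means. The score $S_x$ is $L(\tilde p_x,\tilde q_x)$, rounded to the nearest multiple of $\delta\sqrt{d/n}$.

### 4.2 Calibration and interpolation

We next apply histogram binning (Zadrozny & Elkan, 2001). On each level set $A_y=\{x:S_x=y\}$, put $\hat H_x=L(P'(A_y),Q'(A_y))$, where $P',Q'$ are the empirical laws of the reserved points. Define
$$\hat\tau^2=\sum_x\Big(\frac{e^{S_x}}n+\frac1m\Big),\qquad \hat\Delta^2=\sum_x\tilde p_x(S_x-\hat H_x)^2 .$$
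The output is
$$\log\hat w=\hat H+\hat a\,(S-\hat H),\qquad \hat a=\min\{1,\varepsilon\hat\tau/\hat\Delta\},\tag{1}$$
with $\hat a=0$ if $\varepsilon=0$. All $n$ labels are then used in $\hat R_Z$.

## 5 Theoretical Analysis

Complete proofs are in Appendix A. We first treat Platt scaling and then arbitrary rules.

**Assumptions.**

- **(A1) Local logistic shift** (Theorem 1 only). The law $Q$ is fixed, and $\phi,\hat E$ are bounded. The features $\psi(X)\in\mathbb R^d$, $d\ge2$, are bounded, with mean zero and identity covariance under $Q$. The weight satisfies $w\propto\exp(\omega_nh^\top\psi)$, where $h$ is fixed and $\omega_n^2=1/n+1/m$. Also $n/N\to r<\infty$ and $\operatorname{Var}_QZ>0$. An estimate $\hat\lambda\to_p\lambda$ may replace $\lambda$.
- **(A2) Many strata** (all other results). The instances lie in $\mathcal M_d$, with $d\to\infty$ and $d/n\to0$.

In $K$-fold Platt scaling (Platt, 1999), both samples are split into $K\ge2$ equal folds. For each fold, a logistic regression is fitted on the other folds. A second logistic regression, on the resulting linear score, is fitted on the held-out fold. The $K$ probability functions are averaged and converted to weights. We take all fits to be unpenalized, with intercepts.

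**Theorem 1 (Platt scaling).** *Assume (A1). Put $c=\operatorname{Cov}_Q(\psi,Z)$ and $\sigma^2=\operatorname{Var}_QZ+\lambda^2r\operatorname{Var}_Q\hat E$. Let $G_1,\dots,G_K$ be independent $\mathcal N(h,KI_d)$ vectors, and let $\Pi_j$ project onto the line spanned by $\sum_{i\ne j}G_i$. Then $\hat\sigma\to_p\sigma$ and*
$$\sqrt n(\hat\mu-\mu)\ \xrightarrow{d}\ V+\sqrt{1+1/k}\;c^\top(\Gamma-h),\qquad \Gamma=\frac1K\sum_j\Pi_jG_j.\tag{2}$$
*Here $V\sim\mathcal N(0,\sigma^2)$ is jointly Gaussian with the $G_j$, and $\operatorname{Cov}(V,G_j)=-c/\sqrt{1+1/k}$. Moreover:*

*(a) Without Platt scaling, the limit is $\mathcal N(0,\sigma^2-(1-1/k)|c|^2)$, so the plug-in interval is asymptotically valid.*

*(b) Let $c\ne0$, $v=K/(K-1)$ and $h=\sqrt{v(d+2)}\,c/|c|$. The mean of the limit in (2) has magnitude at least*
$$|c|\sqrt{v(1+1/k)}\;\frac{d-1}{2\sqrt{d+2}}.\tag{3}$$
*If $|c|/\sigma$ stays bounded away from zero, coverage tends to zero as $n\to\infty$ and then $d\to\infty$.*

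To see whether another calibrator could do better, we first record the uncalibrated benchmark.

**Proposition 1 (Raw weights).** *Assume (A2), $d\log d=o(n)$ and $\operatorname{Var}_PZ\le1$. The weights $\hat p_x/\hat q_x$ satisfy $\operatorname{Err}(Z)=O_p(n^{-1/2})$ and $\operatorname{Cal}\le\tau+o_p(\tau)$.*

**Theorem 2 (Lower bound).** *Assume (A2), and fix $t\in(0,\pi/2)$ and $\eta>0$. For every sequence of label-free rules there are instances, with $Z=z(X)$ uniformly bounded and $\operatorname{Var}_PZ\le1$, on which*
$$|\operatorname{Err}(Z)|+\sin t\cdot\operatorname{Cal}\ \ge\ (\sin t\cos t-\eta)\,\tau\tag{4}$$
*with probability tending to one.*

*Proof sketch.* Draw the log-weights independently, with standard deviation $\tau\tan t$. The data can explain at most about a fraction $\sin^2t$ of their variance. Calibration prevents $\hat w-1$ from exceeding this explained part in norm by more than $\operatorname{Cal}$. A metric aligned with the shift exposes the remainder. □

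**Theorem 3 (Attainment).** *Assume (A2) and $d^3/n\to\infty$, and fix $\varepsilon\in[0,1]$. Along every sequence of instances with $\operatorname{Var}_PZ\le1$, rule (1) satisfies*
$$\operatorname{Cal}\le\varepsilon\tau+o_p(\tau),\qquad|\operatorname{Err}(Z)|\le b(\varepsilon)\tau+o_p(\tau).$$

*Proof sketch.* If full recalibration moves the scores by $\tau\cos t$, Bessel's inequality bounds its bias by $\tau\sin t\cos t$. Moving back by $\varepsilon\tau$ leaves at most $\tau\sin t(\cos t-\varepsilon)_+$. □

Optimizing (4) over $t$ shows that no rule with the first guarantee of Theorem 3 can improve the constant in the second. **Hence $b(\varepsilon)$ is the exact minimax trade-off.** It is positive for every $\varepsilon<1$.

**Corollary 1 (Coverage).** *Assume (A2). Suppose a label-free rule has $\operatorname{Cal}\le\varepsilon\tau$ with probability tending to one, uniformly over $\mathcal M_d$, for some $\varepsilon<1$. Let the metric be classification accuracy, with any annotator and any fixed $\lambda$. Then every interval centered at $\hat\mu$, with half-width bounded by a sequence $o(\sqrt{d/n})$, has worst-case coverage tending to zero.*

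## 6 Numerical Illustration

The figures below evaluate our formulas. They are not simulations.

**The trade-off.** Differentiation gives $b(\varepsilon)=(1-y^2)^{3/2}/y$, where $y=(\varepsilon+\sqrt{\varepsilon^2+8})/4$.

| Calibration error $/\,\tau$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Minimax estimation error $/\,\tau$ | 0.500 | 0.332 | 0.185 | 0.067 | 0.017 | 0 |

For $d=n^{0.8}$, raw weights have error of order $n^{-0.5}$. Every rule with $\varepsilon<1$ has worst-case error of order at least $n^{-0.1}$.

**AdaEval's defaults.** Take $K=3$ and $k=5$. For $d=10$, $20$ and $100$, the bias in (3) exceeds $1.7$, $2.7$ and $6.5$ times $|c|/\sigma$ reported standard errors, respectively.

## 7 Discussion

**On existing guarantees.** Suppose a rule achieves the isotonic rate $\operatorname{Cal}=O_p(n^{-1/3})$ uniformly over $\mathcal M_d$. For $n^{1/3}\ll d\ll n$, its worst-case error is at least $(1/2-o(1))\tau$. This includes $d\ll\sqrt n$, where the raw weights converge faster than $n^{-1/4}$. Calibration and that rate therefore cannot give uniform root-$n$ inference without a further condition, such as partial orthogonality. Cross-fitting does not avoid the bound (Remark 1).

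**Limitations.** (1) These are worst-case results. The hard shifts are weak and spread over many strata, and calibration may still help a badly specified classifier. (2) The exact curve is proved for $\mathcal M_d$ with $n^{1/3}\ll d\ll n$. For smaller growing $d$, we prove only the lower bound. (3) Methods that fit an outcome model to the labels can escape it. For example, augmenting with stratum means reproduces the raw estimator for any weights. (4) Theorem 1 takes $n\to\infty$ first and omits regularization. It does not establish the cause of the undercoverage in AdaEval's experiments.

## 8 Conclusion

In the stratified model, label-free weights that estimate every metric at the root-$n$ rate must be as miscalibrated, in the worst case, as maximum likelihood weights. The cost of any improvement is $b(\varepsilon)\tau$. A lower held-out calibration error is therefore not, by itself, evidence of a better evaluation.

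## A Proofs of Main Results

Under (A2), $\tau\to0$ and $n^{-1/2}=o(\tau)$. We write $\zeta_x=\hat q_x/q_x-1$, so that $\mathbb E\zeta_x^2\le1/(nq_x)=O(\tau^2)$. Constants $C$ do not depend on $n$ or $d$.

### A.1 Proof of Theorem 1 (Platt scaling)

*Step 1 (one logistic fit).* Consider $n'\asymp n$ source points and $kn'$ target points. Write $\omega_nG$ for the target feature mean minus the source feature mean, so $G=O_p(1)$. Fit the target-versus-source log-odds on $(1,A^\top\psi)$, where $A$ has orthonormal columns.

At the parameter $(\log k,0)$, the log-likelihood divided by $n'$ has gradient $\frac k{1+k}(0,\omega_nA^\top G)$ and Hessian $-\frac k{1+k}I+o_p(1)$. It is concave with bounded third derivatives, so its maximizer is within $o_p(\omega_n)$ of one Newton step. Uniformly in $A$ and $x$, the fitted log-odds are
$$\log k+\omega_n(AA^\top G)^\top\psi(x)+o_p(\omega_n).\tag{5}$$

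*Step 2 (the ensemble).* Let $G_{j,n}$ be the normalized difference of means in fold $j$. By the central limit theorem, these converge jointly to the $G_j$. Apply (5) to the training folds with $A=I$. Apply it again to fold $j$, with $A$ the direction of the trained slope. The limiting slope is nonzero almost surely, so its projection is almost surely continuous. Averaging the probabilities gives
$$\hat w=1+\omega_n\Gamma_n^\top\psi+o_p(\omega_n)$$
uniformly, where $\Gamma_n$ is $\Gamma$ evaluated at the $G_{j,n}$.

*Step 3 (the estimator).* It follows that
$$\hat R_Z=\bar Z+\omega_nc^\top\Gamma_n+o_p(\omega_n),\qquad \mathbb E_PZ=\mathbb E_QZ+\omega_nc^\top h+o(\omega_n).$$
The same expansions for $\hat E$ give $\bar E^u-\hat R_{\hat E}=O_p(n^{-1/2})$, so estimating $\lambda$ has no first-order effect. Now (2) follows from the joint central limit theorem, with $V$ the limit of
$$\sqrt n\,\{\bar Z-\mathbb E_QZ+\lambda(\bar E^u-\mathbb E_P\hat E)\}.$$
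Since $\hat w\to_p1$ uniformly, $\hat\sigma\to_p\sigma$.

Without scaling, (5) replaces $\Gamma$ by $K^{-1}\sum_jG_j\sim\mathcal N(h,I)$. The limiting variance is then $\sigma^2+(1+1/k)|c|^2-2|c|^2$, which proves (a).

*Step 4 (bias and coverage).* Let $e=c/|c|$. The average of the $G_i$ with $i\neq j$ is $\mathcal N(h,vI)$, so
$$e^\top\Pi_je\ \overset d=\ \frac{U}{U+\chi^2_{d-1}},$$
where $U$ is the square of an independent $\mathcal N(\sqrt{d+2},1)$ variable. The identity $\mathbb E[\chi^2_jf(\chi_j^2)]=j\,\mathbb Ef(\chi^2_{j+2})$ and Jensen's inequality give
$$1-\mathbb E\,e^\top\Pi_je=(d-1)\,\mathbb E\frac1{U+\chi^2_{d+1}}\ge\frac{d-1}{2(d+2)}.$$
Given $\Pi_j$, the variable $e^\top\Pi_jG_j$ has mean $|h|e^\top\Pi_je$ and variance at most $K$. This proves (3).

As $d\to\infty$, we have $e^\top\Pi_je\to_p1/2$, and hence $e^\top(\Gamma-h)/|h|\to_p-1/2$. The limit in (2), divided by $\sigma$, therefore tends to $-\infty$ in probability. □

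### A.2 Proof of Proposition 1 (Raw weights)

Bernstein's inequality and a union bound show that $\hat p_x/p_x$ and $\hat q_x/q_x$ tend to one in probability, uniformly in $x$. Let $z_x=\mathbb E[Z\mid X=x]$, and let $\bar Z_x$ be the sample mean in stratum $x$. Then
$$\operatorname{Err}(Z)=\sum_x(\hat p_x-p_x)z_x+\sum_x\hat p_x(\bar Z_x-z_x).$$
The first sum has variance at most $1/m$. Given the covariates, the second is centered, with variance $\sum_x\hat p_x^2\operatorname{Var}(Z\mid x)/(n\hat q_x)=O_p(1/n)$.

Since $1/\bar w=\mathbb E_P[1/w\mid\hat w]$, Jensen's inequality gives
$$\operatorname{Cal}\le\|\hat w/w-1\|_{L^2(P)}=(1+o_p(1))\,\|\hat p/p-\hat q/q\|_{L^2(P)}.$$
Replace the sample sizes by Poisson variables with means $n$ and $m$, keeping the denominators. This adds or removes $O_p(\sqrt n)$ points. By binomial second moments, the change in $\hat p/p-\hat q/q$ has squared norm $O_p(1/n+d/n^{3/2})=o_p(\tau^2)$. In the Poisson version the strata are independent, and the squared norm has mean $\tau^2$ and variance $O(\tau^4/d)$. □

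### A.3 Proof of Theorem 2 (Lower bound)

In this proof, $\langle f,g\rangle=d^{-1}\sum_xf_xg_x$, with norm $\|\cdot\|$.

*Step 1 (a prior).* Let $T_1,\dots,T_d$ be i.i.d. with mean zero, variance one, and a compactly supported $C^1$ density of Fisher information $J$. We can take $J$ arbitrarily close to one, by standardizing the density proportional to $e^{-y^2/2}\cos^2(\pi y/(2A))$ on $[-A,A]$ for large $A$.

Put $s=\tan t$, $\tau_*^2=d(1/n+1/m)$ and $\gamma=n/(n+m)$. Define
$$\theta_x=s\tau_*T_x,\qquad p_x\propto e^{\gamma\theta_x},\qquad q_x\propto e^{-(1-\gamma)\theta_x}.$$
Uniformly, $dp_x$, $dq_x$ and $w_x$ equal $1+O(\tau_*)$. So the pair lies in $\mathcal M_d$ for large $n$, and $\tau/\tau_*\to1$. Probabilities below include the prior. Since the average of the $T_x$ is $o_p(1)$,
$$\max_x|w_x-1-\theta_x|=o_p(\tau).\tag{6}$$

*Step 2 (what the data can explain).* Given $\theta$, draw independent Poisson counts $U_x,V_x$ with means
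$$(1+\sqrt{\tau_*})\frac nd\,e^{-(1-\gamma)\theta_x},\qquad(1+\sqrt{\tau_*})\frac md\,e^{\gamma\theta_x}.$$
Their totals exceed $n$ and $m$ with probability tending to one. Ordering the points at random and keeping the first $n$ and $m$ produces the required i.i.d. samples. Up to an event of vanishing probability, we may therefore treat $g=\hat w-1$ as a function of these counts and independent randomness.

Given the counts, the $\theta_x$ are independent, with means $\nu_x=\mathbb E[\theta_x\mid U_x,V_x]$. Since $n(1-\gamma)^2+m\gamma^2=d/\tau_*^2$, the Fisher information of $(U_x,V_x)$ about $\theta_x$ is $(1+o(1))/\tau_*^2$, uniformly.

We use the van Trees inequality (Gill & Levit, 1995). For a regular scalar model with information $I(\theta)$, and a compactly supported $C^1$ prior with finite information $J_0$, every estimator has Bayes squared error at least $1/(\mathbb EI(\theta)+J_0)$. Here $J_0=J/(s^2\tau_*^2)$, so
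$$\mathbb E\nu_x^2=s^2\tau_*^2-\mathbb E(\theta_x-\nu_x)^2\le s^2\tau_*^2(u^2+o(1)),\qquad u:=\sqrt{1-\frac1{s^2+J}}.$$
The $\nu_x/\tau_*$ are bounded and i.i.d., so $\|\nu\|\le su\tau+o_p(\tau)$. Given the counts and the independent randomness, $\langle\theta-\nu,g\rangle$ is centered with variance at most $C\tau_*^2\|g\|^2/d$. Hence
$$\langle\theta,g\rangle\le(su\tau+o_p(\tau))\,\|g\|.\tag{7}$$

*Step 3 (calibration limits the correction).* If $\operatorname{Cal}>\tau$, then (4) holds trivially. We therefore work on the event $\operatorname{Cal}\le\tau$.

As a conditional average of $w$, the function $\bar w$ is uniformly $1+O(\tau)$. Thus $\|\hat w-\bar w\|=(1+O(\tau))\operatorname{Cal}$ and $\|g\|=O(\tau)$. Because $g$ is a function of $\hat w$, we have $\mathbb E_Q[(\bar w-w)g]=0$. Replacing $Q$ by the uniform law gives $|\langle\bar w-w,g\rangle|\le C\tau^2\|g\|$. By (6) and (7),
$$\|g\|^2=\langle\hat w-\bar w,g\rangle+\langle\bar w-w,g\rangle+\langle w-1,g\rangle\le(\operatorname{Cal}+su\tau+o_p(\tau))\,\|g\|.$$
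Substituting the resulting bound on $\|g\|$ into (7) yields
$$\langle T,g\rangle\le u\operatorname{Cal}+su^2\tau+o_p(\tau).\tag{8}$$

*Step 4 (the estimation error).* Put $T^\circ=T-\mathbb E_PT$, noting that $\mathbb E_PT=o_p(1)$. The denominator of $\operatorname{Err}(T)$ is $\sum_x\hat q_x\hat w_x=1+O_p(\tau)$. Since $\sum_xq_xw_xT_x^\circ=0$, its numerator is
$$\sum_xq_x(\hat w_x-w_x)T^\circ_x+\sum_xq_x\zeta_xT^\circ_x+\sum_xq_xg_x\zeta_xT^\circ_x .$$
The first sum is $\langle g-\theta,T\rangle+o_p(\tau)$, by (6). Given $\theta$, the second is a centered sample mean, so it is $O_p(n^{-1/2})$. The third is $O_p(\tau^2)$ by Cauchy–Schwarz. Since $\langle\theta,T\rangle=s\tau+o_p(\tau)$, inequality (8) gives
$$-\operatorname{Err}(T)\ge s(1-u^2)\tau-u\operatorname{Cal}-o_p(\tau).$$

As $J\downarrow1$, we have $u\to\sin t$ and $s(1-u^2)\to\sin t\cos t$. Fix $J$ close enough to one, and set $z=T/\max\{1,\sqrt{\operatorname{Var}_PT}\}$. The divisor tends to one in probability. So (4) holds with probability tending to one under the prior. For each $n$, some value of $\theta$ has conditional probability at least this large. □

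**Remark 1 (Cross-fitting).** Suppose each of a fixed number of equal folds receives its own weight function $\hat w_j$, and calibration is pooled over folds. Replace $x$ by $(j,x)$, with $j$ uniform under both $P$ and $Q$. Then $\langle\theta-\nu,g\rangle$ depends only on the fold average of $g$, whose norm is at most $\|g\|$. Also $\|\zeta\|=O_p(\tau)$ still holds. The rest of the proof is unchanged.

### A.4 Proof of Theorem 3 (Attainment)

Here $\|f\|_j^j=\sum_xp_x|f_x|^j$ and $\|\cdot\|=\|\cdot\|_2$. Let $\ell=\log w$.

We have $\delta\to0$ and, eventually, $\delta\ge n^{-1/4}$. So the split succeeds with probability tending to one. We may therefore treat the training counts as independent Poisson variables, independent of the reserved points. The number $B$ of possible scores satisfies
$$B=O\big(\delta^{-1}\sqrt{n/d}\big),\qquad B/(\delta d)=O(\delta^2)\to0.\tag{9}$$

If $|\log(p/q)|\le\Lambda-1$ and $e_1,e_2\ge-1$, then $D=L(p(1+e_1),q(1+e_2))-\log(p/q)$ satisfies
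$$|D|\le C(|e_1|+|e_2|),\qquad|D-(e_1-e_2)|\le C(e_1^2+e_2^2).\tag{10}$$
This follows from Taylor's theorem when both $|e_i|\le1/4$, and from $|D|\le2\Lambda$ otherwise.

*Step 1 (bias of ideal recalibration).* Put $\xi=\tilde p/p-\tilde q/q$. The Poisson means are of order $n/d\to\infty$, so the relative count errors have eighth moments $O(\tau^8)$. By (10), $S=\ell+\xi+\rho$, where
$$\mathbb E\xi_x=0,\qquad \mathbb E\|\xi\|^2=\frac{\tau^2}{1-2\delta},\qquad\max_x\mathbb E\xi_x^4=O(\tau^4),\qquad\max_x\mathbb E\rho_x^4=o(\tau^4).$$

Draw $X\sim P$ independently of the data. Define the deterministic function $h(y)=\mathbb E[\ell_X\mid S_X=y]$, averaging over both $X$ and the training counts. Set $H_x=h(S_x)$. The pairs $(S_x,H_x)$ are independent across $x$. Conditional Jensen gives $\mathbb E\|H-S\|_4^4=O(\tau^4)$, and hence $\mathbb E\|H-\ell\|_4^4=O(\tau^4)$.

Let $\Delta^2=\mathbb E\|S-H\|^2$ and $R=\mathbb E\|H-\ell\|^2$. In the inner product $(f,f')=\mathbb E\sum_xp_xf_xf'_x$, the error $H-\ell$ is orthogonal to every fixed function of $S$. Therefore
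$$R+\Delta^2=\tau^2+o(\tau^2),\qquad(H-\ell,\xi)=(H-\ell,S-\ell)+o(\tau^2)=R+o(\tau^2).$$
It suffices to argue along subsequences on which $\Delta/\tau\to\cos t$ for some $t\in[0,\pi/2]$. Then $R/\tau^2\to\sin^2t$.

The bias $\beta_x=\mathbb EH_x-\ell_x$ is the projection of $H-\ell$ onto the nonrandom functions of $x$. The noise $\xi$ is orthogonal to those functions. Bessel's inequality gives
$$\|\beta\|^2\le R-\frac{(H-\ell,\xi)^2}{(\xi,\xi)}=\tau^2\sin^2t\cos^2t+o(\tau^2).\tag{11}$$

*Step 2 (binning recovers $H$).* On each realized level set $A_y$, let $W=\log(P(A_y)/Q(A_y))$ and $\bar\ell=\mathbb E_P[\ell\mid A_y]$. We compare $\hat H$, $W$, $\bar\ell$ and $H$ in turn.

By (10) and binomial variances, each nonempty level set contributes at most $C/(\delta n)$ to the expectation of $\|\hat H-W\|^2$ given the training data. The total is $o(\tau^2)$, by (9).

Next, $e^{-W}=\mathbb E_P[e^{-\ell}\mid A_y]$ and $\ell$ is bounded. So
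$$|W-\bar\ell|\le C\operatorname{Var}_P(\ell\mid A_y)\le C\,\mathbb E_P[(\ell-S)^2\mid A_y].$$
This gives $\|W-\bar\ell\|\le C\|\ell-S\|_4^2=O_p(\tau^2)$.

Finally, $\|\bar\ell-H\|_1=\sum_y|D_y|$, where $D_y=\sum_xp_x(\ell_x-h(y))\mathbf 1\{S_x=y\}$. Each $D_y$ has independent summands, and has mean zero by the definition of $h$. Hence $\sum_y\mathbb ED_y^2\le\kappa R/d$, and
$$\mathbb E\|\bar\ell-H\|_1\le\sqrt{B\kappa R/d}=o(\tau).$$
Also $\|\bar\ell-H\|_4\le\|\ell-H\|_4=O_p(\tau)$. The inequality $\|f\|\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ then gives $\|\bar\ell-H\|=o_p(\tau)$. Altogether,
$$\|\hat H-H\|+\|W-H\|=o_p(\tau).\tag{12}$$

*Step 3 (the interpolation coefficient).* Suppose $f=f_1+f_2$, with both terms uniformly bounded, $\|f_1\|_4=O_p(\tau)$ and $\|f_2\|=o_p(\tau)$. Then
$$\|f^2\|\le2\|f_1\|_4^2+C\|f_2\|=o_p(\tau),\qquad\|e^f-1-f\|=o_p(\tau).\tag{13}$$

By independence, $\|S-H\|^2$ has variance $O(\tau^4/d)$, so it equals $\Delta^2+o_p(\tau^2)$. By (12) and (13),
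$$\big|\hat\Delta^2-\|S-\hat H\|^2\big|\le\|\tilde p/p-1\|\,\|(S-\hat H)^2\|=o_p(\tau^2).$$
Thus $\hat\Delta/\tau\to_p\cos t$. Also $|\hat\tau^2-\tau^2|\le C\tau^2\|S-\ell\|=o_p(\tau^2)$.

It follows that $\hat a\to_pa:=\min\{1,\varepsilon/\cos t\}$, where $a=0$ if $\varepsilon=0$. With $F=H+a(S-H)$, we obtain
$$\|\log\hat w-F\|=o_p(\tau).\tag{14}$$

*Step 4 (calibration).* Since $\hat w$ is constant on each $A_y$, we have $\hat w/\bar w-1=\mathbb E_P[\hat we^{-W}-1\mid\hat w]$. Jensen's inequality and (12)–(14) give
$$\operatorname{Cal}\le\|\hat we^{-W}-1\|=a\|S-H\|+o_p(\tau)\le\varepsilon\tau+o_p(\tau).$$

*Step 5 (estimation).* Center $Z$ so that $\mathbb E_PZ=0$. Then $z_x=\mathbb E[Z\mid X=x]$ has $\|z\|\le1$. The weights are bounded and label-free, so replacing each $Z_i$ by $z(X_i)$ changes $\hat R_Z$ by $O_p(n^{-1/2})$.

Let $g=\hat w/w-1$. By (13) and (14), $\|g-(F-\ell)\|=o_p(\tau)$. The denominator of $\hat R_z$ is $\sum_xp_x(1+g_x)(1+\zeta_x)=1+o_p(1)$. Its numerator is
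$$\sum_xp_xz_xg_x+\sum_xp_xz_x\zeta_x+\sum_xp_xz_xg_x\zeta_x .$$
The second sum is a centered sample mean, of order $O_p(n^{-1/2})$. The third is bounded by $\|g\|\,\|z\zeta\|=O_p(\tau^2)$.

The first sum equals $\sum_xp_xz_x(F_x-\ell_x)+o_p(\tau)$. This last sum has independent terms, so its variance is at most
$$\max_xp_x\mathbb E(F_x-\ell_x)^2\le\sqrt{\kappa/d}\,\big(\mathbb E\|F-\ell\|_4^4\big)^{1/2}=o(\tau^2).$$
By (11), its mean has magnitude at most
$$(1-a)\|\beta\|+o(\tau)\le\tau\sin t\,(\cos t-\varepsilon)_++o(\tau)\le b(\varepsilon)\tau+o(\tau).\qquad\square$$

### A.5 Proof of Corollary 1 (Coverage)

Choose $t$ and $\eta$ so that $c_0=\sin t(\cos t-\varepsilon)-\eta>0$. Take the instances from Theorem 2, with $|z|\le M$. Then $|\operatorname{Err}(z)|\ge c_0\tau$ with probability tending to one.

Fix an integer $L\ge1$. In problem $j\in\{0,\dots,L\}$, let the model be correct at $x$ with probability $\frac12+jz_x/(2LM)$. The rule is label-free, so all these problems can share their covariates and weights. In problem $j$, the error $\hat\mu-\mu$ is the sum of $j\operatorname{Err}(z)/(2LM)$, a term that does not depend on $j$, and label noise.

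Steps 3 and 4 of A.3 give $\max_x\hat w_x^2=O_p(1+d\tau^2)$ and $\sum_x\hat q_x\hat w_x\to_p1$. The label noise therefore has conditional variance $O_p((1+d\tau^2)/n)=o_p(\tau^2)$.

With probability tending to one, the $L+1$ errors are thus separated by a fixed multiple of $\tau$, and at most one of the intervals covers its target. Some problem has coverage at most $1/(L+1)+o(1)$. Since $L$ is arbitrary, the worst-case coverage tends to zero. □
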